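\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Pow}{Pow}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}

\title{A Sharp Exponential Sample-Size Threshold for the Origin-Invariant Cram\'er--von Mises Test against Bounded Densities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The origin-invariant Cram\'er--von Mises test of complete spatial randomness on $[0,1]^d$ is consistent against each fixed iid alternative when $d$ is fixed. We find the exponential growth rate, as $d\to\infty$, of the sample size needed for uniform consistency against bounded densities. The base of the exponential is a constant $b_*$, characterized by an extremal problem, with $1.067<b_*<1.095$. We construct densities bounded by $2$ that give vanishing mass to one half of the cube, and under which the statistic asymptotically has its null distribution for all $n\le b^d$, whenever $b<b_*$. Conversely, for $b>b_*$ and $n\ge b^d$, the power tends to one uniformly over densities with a fixed upper bound and a fixed Kolmogorov separation from uniformity. The even-parity corner average has the same threshold. We also show that, for $b<(3/2)^{1/2}e^{-1/6}$ and $a>1$ sufficiently close to one, the power of the upper-tailed test against $\mathrm{Beta}(a,a)^d$ tends to zero for all $n\le b^d$. This base cannot be increased.
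\end{abstract}

\section{Introduction}\label{sec:intro}

A Cram\'er--von Mises (CvM) test rejects a hypothesized distribution function when it is far, in $L^2$, from the empirical distribution function (EDF). On the cube $[0,1]^d$ there is one EDF for each choice of origin. Zimmerman \cite{Zim} removed this choice in the plane by averaging over the four corners. Mandap \cite{Man} studies the general average
\begin{equation}\label{eq:stat}
  \bar\omega_d^2=2^{-d}\sum_{c}\int_{[0,1]^d}\bigl(F_n^c(x)-F^c(x)\bigr)^2\,dx
\end{equation}
as a test statistic for complete spatial randomness (CSR). In quasi-Monte Carlo theory the same quantity is the average squared discrepancy of Cl\'ement, Kirk, Owen and Rusch \cite{CKOR}.

The statistic can be computed in $O(dn^2)$ operations, so it is available in very high dimension. For fixed $d$, consistency against fixed iid alternatives is proved in \cite{Man}. The simulations there show power increasing over $d=1,2,3$ against product Beta laws, with a warning that the trend need not be general. We ask how far consistency can be made uniform in the dimension.

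As a benchmark, corner sets are boxes, and boxes have VC dimension $2d$. A test based on $\sup_{c,x}|F_n^c(x)-F^c(x)|$ therefore detects every departure of size $\eps$ from $O(d/\eps^2)$ observations \cite[Chs.~2.6, 2.14]{vdVW}. Integrated statistics are known to be more fragile. Deterministic point sets can have misleadingly small $L^2$ discrepancy \cite{Mat,CKOR}, and kernel tests can lose power as the dimension grows \cite{RRPSW}. Those results do not determine the number of iid observations that \eqref{eq:stat} requires. Our contributions are as follows.

\begin{enumerate}
\item \textbf{An exponential lower bound.} We construct densities bounded by $2$ under which half of the cube is almost empty. For every $b<b_*$ and all $n\le b^d$, the distribution function of $n\bar\omega_d^2$ is within $o(1)$ of its null distribution function (Theorem~\ref{thm:lower}). Upper-tailed, lower-tailed and two-sided calibrations all fail.
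\item \textbf{A matching upper bound.} For $b>b_*$ and $n\ge b^d$, the test is uniformly consistent against densities bounded by $M$ at Kolmogorov distance at least $\eps$ from uniformity, for any fixed $M$ and $\eps$ (Theorem~\ref{thm:upper}). For $M\ge2$ and $0<\eps<1/2$ the required sample size is thus $b_*^{d+o(d)}$ (Corollary~\ref{cor:complexity}).
\item \textbf{The constant.} We express $b_*$ through the decay rate of an extremal problem for bounded functions. We prove that this rate exists and does not depend on the separation (Theorem~\ref{thm:kappa}), and that $1.067<b_*<1.095$. We do not obtain a closed form.
\item \textbf{Bias against product Beta laws.} Let $b_0=(3/2)^{1/2}e^{-1/6}=1.0367\ldots$. Against $\mathrm{Beta}(a,a)^d$, the upper-tailed test has power tending to zero for $n\le b^d$ if $b<b_0$, and to one for $n\ge b^d$ if $b>b_0$. In both statements $a>1$ must be close enough to one, depending on $b$ (Theorem~\ref{thm:beta}).
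\end{enumerate}

The threshold balances the weakest signal that a separated alternative can produce against the typical null fluctuation. At the threshold this fluctuation comes from the closest pairs of sample points, and a variance calculation gives the wrong base.

\section{Preliminaries and notation}\label{sec:prelim}

\subsection{The test and the alternatives}

Let $P_0$ be the uniform law on $[0,1]^d$, and let $P_n$ be the empirical measure of an iid sample $X_1,\dots,X_n$. A \emph{corner set} is a product of $d$ intervals, each of the form $[0,x_j]$ or $[x_j,1]$. The corner $c$ records these choices, and $F_n^c(x)$ and $F^c(x)$ are the masses of the set under $P_n$ and $P_0$.

Fix a level $\alpha\in(0,1)$. The test rejects when $n\bar\omega_d^2$ exceeds the smallest $t$ with $\Prob_{P_0}(n\bar\omega_d^2>t)\le\alpha$. Its rejection probability under iid sampling from $P$ is $\Pow_{n,d}(P)$. For $\eps>0$ and $M\ge1$, let $\mathcal A_d(\eps,M)$ be the class of laws $P$ with density at most $M$ such that $|P(B)-P_0(B)|\ge\eps$ for some corner set $B$. Limits are taken as $d\to\infty$ unless stated otherwise.

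\subsection{The kernel norm}\label{sec:kernel}

Put
\[
  k(s,t)=1-|s-t|,\qquad h_1(s)=\int_0^1k(s,t)\,dt=\tfrac34-(s-\tfrac12)^2,
\]
and let $K=k^{\otimes d}$ and $h=h_1^{\otimes d}$. For a finite signed or complex measure $\nu$, write $\|\nu\|_K^2=\iint K\,d\nu\,d\bar\nu$. We use this notation in every dimension and identify a function with the measure of which it is the density.

In one coordinate the two corners contribute the kernels $1-\max(s,t)$ and $\min(s,t)$, whose sum is $k$. Hence $2^d\bar\omega_d^2=\|P_n-P_0\|_K^2$, as in \cite{CKOR,Man}. We work with the increasing affine transform
\begin{equation}\label{eq:V}
  V=2^d\bar\omega_d^2-\frac1n
   =\frac1{n^2}\sum_{i\ne j}K(X_i,X_j)-\frac2n\sum_ih(X_i)+\Bigl(\frac23\Bigr)^d .
\end{equation}

Direct integration shows that $k$ is the reproducing kernel of the space $H_1$ of absolutely continuous functions with finite norm
\[
  \|F\|_H^2=\tfrac12\int_0^1|F'|^2+\tfrac12|F(0)+F(1)|^2 .
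\]
In particular $\|F\|_\infty\le\|F\|_H$ and $\|1\|_H^2=2$. The norm $\|\cdot\|_K$ is dual to the norm of $H_d=H_1^{\otimes d}$, and both are Hilbert tensor norms. We repeatedly use the following consequences for $\|\cdot\|_K$.
\begin{itemize}
\item The norm of a tensor product of one-coordinate operators is the product of their norms.
\item Integrating out one coordinate against $F\in H_1$ multiplies the norm by at most $\|F\|_H$.
\item Adding a dummy coordinate, or averaging over coordinate permutations, does not increase the norm.
\end{itemize}

Let $T$ be the integral operator on $L^2[0,1]$ with kernel $k$. With $y=s-\frac12$, we have
\begin{equation}\label{eq:Ty}
  T(y^2)=\tfrac5{96}-\tfrac16y^4\ge\tfrac1{24}\ge\tfrac1{18}h_1 .
\end{equation}
Thus $Th_1=\frac34h_1-T(y^2)\le\frac{25}{36}h_1$, and Schur's test gives $\|T\|\le25/36$. For a law $P$, define
\[
  \Delta_P=\|P-P_0\|_K,\qquad g_P(x)=\int K(x,z)\,(P-P_0)(dz).
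\]
If $P$ has density $p\le M$, then $g_P=T^{\otimes d}(p-1)$, and so
\begin{equation}\label{eq:g}
  \|g_P\|_{L^2(P)}^2\le M\,(25/36)^d\,\Delta_P^2 .
\end{equation}
We also record
\begin{equation}\label{eq:h}
  \int h_1=\tfrac23,\qquad \int h_1^2=\tfrac9{20},\qquad
  \int\log h_1=\sqrt3\log(2+\sqrt3)-2-\log2>-0.413 .
\end{equation}

\subsection{Two exponents}

For $0\le\beta\le2$, let
\[
  \rho(\beta)=\frac12\Bigl\{\log\Bigl(1+\frac\beta2\Bigr)-\frac{\beta}{2+\beta}\Bigr\},
  \qquad
  \gamma(\beta)=2\rho(\beta)+\frac1{2+\beta}.
\]
Their derivatives are
\begin{equation}\label{eq:deriv}
  \rho'(\beta)=\frac{\beta}{2(2+\beta)^2},\qquad \gamma'(\beta)=\frac{\beta-1}{(2+\beta)^2}.
\end{equation}
So $\rho$ increases from $0$, while $\gamma\le1/2$ has its strict minimum $\log(3/2)$ at $\beta=1$. For independent uniform $s,t$, the variable $k(s,t)$ has density $2v$ on $[0,1]$. Therefore $\E k^\beta=(1+\beta/2)^{-1}$, and for $\beta>0$,
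\begin{equation}\label{eq:scale}
  n^{2/\beta-2}\,\|K\|_{L^\beta(P_0\otimes P_0)}=e^{-\gamma(\beta)d}
  \qquad\text{when } n=e^{\rho(\beta)d}.
\end{equation}

\section{Main results}\label{sec:results}

\subsection{The separation exponent}\label{sec:kappa}

We first find how small the kernel norm of a bounded function can be when its mean is bounded away from zero.

\begin{definition}
For $0<\eps<1$, let
\[
  m_d(\eps)=\inf\Bigl\{\|w\|_K^2:\ w:[0,1]^d\to[-1,1]\text{ measurable},\ \int w\ge\eps\Bigr\}.
\]
\end{definition}

Pairing with the constant function, and taking $w=1$, give $\eps^22^{-d}\le m_d(\eps)\le(2/3)^d$. The next lemma raises a small mean to almost one at subexponential cost. Truncating a multiple of $w$ would not do this, since truncation can destroy the cancellation that keeps $\|w\|_K$ small.

\begin{lemma}[Amplification]\label{lem:amp}
For all $\eps,\eps'\in(0,1)$, we have $m_d(\eps')\le e^{o(d)}m_d(\eps)$.
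\end{lemma}

\begin{proof}
Fix an integer $q\ge2$. Implied constants may depend on $q$ and $\eps$. Let $w$ be admissible for $m_d(\eps)$, with $\|w\|_K^2\le2m_d(\eps)$.

\emph{Reduction to cell counts.} Divide $[0,1]$ into equal cells $J_1,\dots,J_q$. Let $\phi_a$ equal one at the midpoint of $J_a$ and zero at the other midpoints, be linear between midpoints, and be constant on the two outer half-cells. Then $\sum_a\phi_a=1$ and $\int\phi_a=1/q$. Hence
\[
  \Pi f=\sum_a\Bigl(q\int f\phi_a\Bigr)\one_{J_a}
\]
preserves integrals and does not increase the supremum norm. Its adjoint is $\Pi^*F=\sum_a\bar F_a\phi_a$, where $\bar F_a$ is the average of $F$ on $J_a$.

We have $\bar F_{a+1}-\bar F_a=\int F'\zeta_a$, where $\zeta_a$ is the tent of height one on $J_a\cup J_{a+1}$. Since $\int\zeta_a=1/q$ and $\sum_a\zeta_a\le1$, Cauchy--Schwarz gives $\|(\Pi^*F)'\|_2\le\|F'\|_2$. Each endpoint value changes by at most $q^{-1/2}\|F'\|_2$. Thus $\Pi^*$ has norm at most $1+2q^{-1/2}$ on $H_1$.

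Apply $\Pi^{\otimes d}$ to $w$ and average over coordinate permutations. The result has the form $W(N(x))$, where $N(x)\in\Z^{q-1}$ counts the coordinates of $x$ in $J_1,\dots,J_{q-1}$. Set $W=0$ at impossible count vectors. For $X\sim P_0$,
\[
  |W|\le1,\qquad \E W(N(X))\ge\eps,\qquad \|W\circ N\|_K\le(1+2q^{-1/2})^d\|w\|_K .
\]

\emph{Localization.} Let $z_d=\lfloor d/q\rfloor(1,\dots,1)$. By the multinomial local limit theorem, the mass function of $N(X)$ is within $o(1)$ in $\ell^1$ of $z\mapsto d^{-(q-1)/2}\psi_0((z-z_d)/\sqrt d)$, for a Gaussian density $\psi_0$. Choose a real Schwartz function $\psi$ with compactly supported Fourier transform and $\int|\psi-\psi_0|<\eps/4$. Put
\[
  A(z)=d^{-(q-1)/2}\,\psi\bigl((z-z_d)/\sqrt d\bigr)\,W(z).
\]
For large $d$,
\begin{equation}\label{eq:A}
  \sigma:=\sum_zA(z)\ge\eps/2,\qquad \sum_z|A(z)|\,|z-z_d|_\infty=O(\sqrt d).
\end{equation}
By Fourier inversion, $A\circ N$ is a mixture, with bounded total weight, of the functions $e^{i\tau\cdot N}\,W\circ N$ with $|\tau|=O(d^{-1/2})$. Multiplication by $e^{i\tau\cdot N}$ is the $d$th tensor power of an operator on the $q$-dimensional space of step functions. That operator is within $O(|\tau|)$ of the identity. Therefore $\|A\circ N\|_K\le e^{O(\sqrt d)}\|W\circ N\|_K$.

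\emph{Averaging of shifts.} Let $r=\lceil d^{2/3}\rceil$ and $d'=d-qr$, so that $z_d-z_{d'}=(r,\dots,r)$. If $v\in\Z^{q-1}$ and $|v|_\infty\le r/q$, then $z_d-z_{d'}+v$ is a possible count vector for $qr$ coordinates. The function
\[
  x\longmapsto A\bigl(N(x)+z_d-z_{d'}+v\bigr),\qquad x\in[0,1]^{d'},
\]
is therefore obtained from $A\circ N$ by integrating out $qr$ coordinates against fixed smooth probability densities supported in the appropriate cells. Its norm is at most $e^{O(r)}\|A\circ N\|_K$.

Let $\chi(v)=(1-q|v|_\infty/r)_+$, and define
\[
  w'(x)=\frac1\sigma\sum_v\chi(v)\,A\bigl(N(x)+z_d-z_{d'}+v\bigr)
       =\frac1\sigma\sum_zA(z)\,\chi\bigl((z-z_d)-(N(x)-z_{d'})\bigr).
\]
The first expression gives $\|w'\|_K\le e^{O(r)}\|A\circ N\|_K$. Since $\chi$ is even and $(q/r)$-Lipschitz, the second expression and \eqref{eq:A} give
\[
  \sup_x\bigl|w'(x)-\chi(N(x)-z_{d'})\bigr|=O(\sqrt d/r)=o(1).
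\]
Under the uniform law, $N-z_{d'}=O_{\Prob}(\sqrt d)$. Hence $\int w'\to1$ and $\|w'\|_\infty\le1+o(1)$. Rescale $w'$ and restore $qr$ dummy coordinates. For large $d$ we obtain
\[
  m_d(\eps')\le(1+2q^{-1/2})^{2d}\,e^{O(d^{2/3})}\,m_d(\eps).
\]
Since $q$ is arbitrary, the lemma follows.
\end{proof}

\begin{theorem}[Existence of the exponent]\label{thm:kappa}
There is a constant $\kappa$ such that $m_d(\eps)=e^{-(\kappa+o(1))d}$ for every $\eps\in(0,1)$. It satisfies $0.417<\kappa<0.437$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:amp}, the lower and upper limits of $-d^{-1}\log m_d(\eps)$ do not depend on $\eps$. Call the lower limit $\kappa$. Fix $\eps<1/10$ and an arbitrarily large $D$ such that $m_D(\eps)>\delta^2$, where $\delta=e^{-(\kappa+\eps)D/2}$.

Apply the minimax theorem to $\int w(1-F)+\delta\|F\|_H$, with $w$ in the weak-$*$ compact unit ball of $L^\infty$ and $F\in H_D$. It gives
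\[
  \inf_F\bigl\{\|1-F\|_1+\delta\|F\|_H\bigr\}
  =\sup\Bigl\{\int w:\ |w|\le1,\ \|w\|_K\le\delta\Bigr\}\le\eps .
\]
So $1=F+R$ on $[0,1]^D$, with $\|R\|_1\le2\eps$, $\|F\|_H\le1/\delta$ and $\|R\|_H\le2^{D/2}+1/\delta\le2^D/\delta$.

Expand $1=(F+R)^{\otimes l}$ on $[0,1]^{lD}$. Let $F_l$ collect the terms with at most $10\eps l$ factors $R$, and let $R_l$ collect the others. Then
\[
  \|F_l\|_H\le2^l\,2^{10\eps lD}\delta^{-l},\qquad
  \|R_l\|_1\le2^{-10\eps l}\bigl(\|F\|_1+2\|R\|_1\bigr)^l\le\bigl(2^{-10\eps}(1+6\eps)\bigr)^l .
\]
The last bound tends to zero as $l\to\infty$. For large $d$, take $l=\lfloor d/D\rfloor$. Every $w$ admissible for $m_d(1/2)$ satisfies
\[
  \tfrac14\le\int w\,(F_l\otimes1)\le2^{D/2}\|F_l\|_H\|w\|_K .
\]
The upper limit is therefore at most $\kappa+\eps+(20\eps+2/D)\log2$. Let $D\to\infty$ and then $\eps\to0$. The numerical bounds are proved in Appendix~\ref{app:bounds}.
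\end{proof}

The same exponent controls every separated alternative with a bounded density.

\begin{proposition}[Minimal signal]\label{prop:signal}
For fixed $\eps$ and $M$, we have $\Delta_P^2\ge e^{-(\kappa+o(1))d}$ uniformly over $P\in\mathcal A_d(\eps,M)$.
\end{proposition}

\begin{proof}
Let $p$ be the density, and put $f=(p-1)/M$ and $\eps_1=\eps/M$. Then $|f|\le1$, and $|\int_Bf|\ge\eps_1$ for a corner set $B=\prod_jB_j$. Let $\ell_j$ be the length of the interval $[0,1]\setminus B_j$. Since $P_0(B)\ge\eps_1$, we have $\sum_j\ell_j\le L:=\log(1/\eps_1)$.

By inclusion--exclusion, $\one_B=\sum_S(-1)^{|S|}\one_{C_S}$, where $C_S=\{x:x_j\notin B_j\text{ for all }j\in S\}$. The volumes of the $C_S$ with $|S|=i$ sum to at most $L^i/i!$. Choose $r=r(\eps_1)\ge1$ so that the volumes with $|S|>r$ sum to less than $\eps_1/4$. The volumes for which $S$ contains an index with $\ell_j<d^{-2}$ sum to at most $e^L/d$, which is less than $\eps_1/4$ for large $d$. All the volumes together sum to at most $e^L=1/\eps_1$. Hence some $S$ satisfies
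\[
  |S|\le r,\qquad \ell_j\ge d^{-2}\ \ (j\in S),\qquad
  \Bigl|\int_{C_S}f\Bigr|\ge\tfrac12\eps_1^2\,P_0(C_S).
\]

For $j\in S$, approximate the uniform density on $[0,1]\setminus B_j$ within $\eps_1^2/(4r)$ in $L^1$ by a trapezoidal probability density. Its $H_1$ norm is $O(d^3)$. Integrate out the coordinates in $S$ against these densities and replace them by dummy coordinates. This produces $w$ with $|w|\le1$, $|\int w|\ge\eps_1^2/4$ and $\|w\|_K\le O(d^{3r})\|f\|_K$. Now apply Theorem~\ref{thm:kappa} to $w$ or $-w$.
\end{proof}

Since $\gamma(3/2)=0.41675\ldots$ and $\gamma(19/10)=0.43706\ldots$, we can make the following definition.

\begin{definition}[The threshold]\label{def:b}
Let $\beta_*\in(3/2,19/10)$ be the solution of $\gamma(\beta_*)=\kappa$, and put $b_*=e^{\rho(\beta_*)}$.
\end{definition}

The values $\rho(3/2)=0.06552\ldots$ and $\rho(19/10)=0.09032\ldots$ give $1.067<b_*<1.095$. To control linear terms we shall need
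\begin{equation}\label{eq:slack}
  2\gamma(\beta)-\rho(\beta)<\kappa+\log(36/25),\qquad 1\le\beta\le\beta_* .
\end{equation}
By \eqref{eq:deriv}, the left side first decreases and then increases, so it is enough to check the endpoints. Note that $\log(36/25)>0.364$. At $\beta=1$ the left side is less than $0.775<0.417+0.364$. At $\beta_*$ it is at most $\kappa+\gamma(3/2)-\rho(3/2)<\kappa+0.352$, because $\gamma-\rho$ is decreasing.

\subsection{Fluctuations of the statistic}\label{sec:fluct}

We bound fluctuations from above by fractional moments, and from below by finding close pairs of sample points.

\begin{lemma}[Fractional moments]\label{lem:moment}
Let $Z_1,\dots,Z_n$ be iid and let $G$ be bounded and symmetric. Put $S=n^{-2}\sum_{i\ne j}G(Z_i,Z_j)$ and $G_1(z)=\E G(z,Z_1)$. Moments of $G$ are taken at two independent arguments.
\begin{enumerate}
\item[(i)] If $0<\beta\le1$, then $\|S\|_\beta\le n^{2/\beta-2}\|G\|_\beta$.
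\item[(ii)] If $1\le\beta\le2$, then, with an absolute constant $C$,
\[
  \E\Bigl|S-\frac2n\sum_iG_1(Z_i)+\E G\Bigr|\le Cn^{2/\beta-2}\|G\|_\beta .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) is subadditivity of $t\mapsto t^\beta$. For (ii), let $\widetilde G(z,z')=G(z,z')-G_1(z)-G_1(z')+\E G$. The expression inside the absolute value equals
\[
  \frac2{n^2}\sum_{i<j}\widetilde G(Z_i,Z_j)-\frac1n\Bigl(\frac2n\sum_iG_1(Z_i)-\E G\Bigr).
\]
The von Bahr--Esseen inequality \cite{vBE} states that $\E|\sum_jD_j|^\beta\le2\sum_j\E|D_j|^\beta$ for martingale differences and $1\le\beta\le2$. Apply it in $j$, and then in $i$ conditionally on $Z_j$. Since $\|\widetilde G\|_\beta\le4\|G\|_\beta$, this bounds the first term. The second has mean absolute value at most $3\|G\|_1/n\le3n^{2/\beta-2}\|G\|_\beta$.
\end{proof}

Taking $G=K$ and using \eqref{eq:V}, we obtain for every law $P$ and $1\le\beta\le2$
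\begin{equation}\label{eq:Vmoment}
  \E_P|V-\Delta_P^2|\le2n^{-1/2}\|g_P\|_{L^2(P)}+Cn^{2/\beta-2}\|K\|_{L^\beta(P\otimes P)} .
\end{equation}

\begin{lemma}[Close pairs]\label{lem:pairs}
Let $0<\beta\le2$ and $d^{-1}\log n\to\rho(\beta)$. For every $\delta>0$, under $P_0$,
\[
  \Prob\Bigl(\max_{i\ne j}K(X_i,X_j)\ge e^{-(1/(2+\beta)+\delta)d}\Bigr)\to1 .
\]
\end{lemma}

\begin{proof}
Fix $0<\beta'<\beta$, write $\rho_1=\rho(\beta')$, and take $0<\eta<\rho(\beta)-\rho_1$. The probability density $\pi=(1+\beta'/2)k^{\beta'}$ on $[0,1]^2$ has $\iint\pi\log\pi=2\rho_1$. By superadditivity of relative entropy, its common marginal $\pi_1$ has $\int\pi_1\log\pi_1\le\rho_1$. Let $\mathcal E$ be the set of $(x,z)$ such that
\[
  |\log\pi^{\otimes d}(x,z)-2\rho_1d|\le\eta d,\qquad
  \max\{\pi_1^{\otimes d}(x),\pi_1^{\otimes d}(z)\}\le e^{(\rho_1+\eta)d},
\]
and put $G=\pi^{\otimes d}\one_{\mathcal E}$. The law of large numbers under $\pi$ gives $\E G\to1$. Also $\E G^2\le e^{(2\rho_1+\eta)d}$ and $\E G_1^2\le e^{(\rho_1+\eta)d}$.

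The $U$-statistic with kernel $G$ has variance $O(\E G_1^2/n+\E G^2/n^2)=o(1)$. So, with probability tending to one, some pair of sample points lies in $\mathcal E$. For that pair, $d^{-1}\log K\ge-1/(2+\beta')-\eta/\beta'$. Take $\beta'$ close to $\beta$ and $\eta$ small.
\end{proof}

We use the degree-two case of the polynomial Littlewood--Offord theorem of Meka, Nguyen and Vu \cite{MNV}, in the following form. There is a sequence $\theta_r\to0$ with this property. Suppose that a multilinear quadratic polynomial in independent uniform signs has $r$ quadratic monomials on pairwise disjoint variables, each with coefficient at least $\tau>0$ in absolute value. Then the polynomial falls in any given interval of length $\tau$ with probability at most $\theta_r$.

\begin{lemma}[Null anti-concentration]\label{lem:anti}
Let $0<\beta\le2$ and $d^{-1}\log n\to\rho(\beta)$. For every $\delta>0$,
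\[
  \sup_t\Prob_{P_0}\bigl(|V-t|\le e^{-(\gamma(\beta)+\delta)d}\bigr)\to0 .
\]
\end{lemma}

\begin{proof}
Write $X_i=(s_i,X_i')$ with $s_i\in[0,1]$, and let $K'=k^{\otimes(d-1)}$. Generate $s_i$ by using a uniform sign $\xi_i$ to choose between two independent uniform variables $s_i^+$ and $s_i^-$. Given everything except the signs, $n^2V$ is a multilinear quadratic polynomial in them. The coefficient of $\xi_i\xi_j$ is
\[
  K'(X_i',X_j')\,D_{ij},\qquad
  D_{ij}=\tfrac12\sum_{\sigma,\sigma'=\pm}\sigma\sigma'\,k(s_i^\sigma,s_j^{\sigma'}).
\]
Here $|D_{ij}|$ is the length of the overlap of the intervals with endpoints $s_i^\pm$ and $s_j^\pm$. So $p_0=\Prob(|D_{ij}|\ge1/2)$ is a positive absolute constant.

Fix $r$ and apply Lemma~\ref{lem:pairs}, in dimension $d-1$, to $r$ disjoint groups of $\lfloor n/r\rfloor$ points. With probability tending to one we find $r$ disjoint pairs with
\[
  K'(X_i',X_j')\ge2\tau,\qquad \tau=e^{-(1/(2+\beta)+\delta/2)d}.
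\]
These pairs are selected using only the $X_i'$, so their $D_{ij}$ are iid. Except with probability $O(1/r)$, at least $p_0r/2$ of them have $|D_{ij}|\ge1/2$.

The interval in the statement corresponds to an interval for $n^2V$ of length $2n^2e^{-(\gamma(\beta)+\delta)d}=o(\tau)$. The upper limit of its probability is therefore at most $\theta_{\lceil p_0r/2\rceil}+O(1/r)$, uniformly in $t$. Let $r\to\infty$.
\end{proof}

\subsection{Uniform consistency above the threshold}

\begin{theorem}[Upper bound]\label{thm:upper}
For every $b>b_*$, $\eps>0$ and $M\ge1$, we have $\Pow_{n,d}(P)\to1$ uniformly over $n\ge b^d$ and $P\in\mathcal A_d(\eps,M)$.
\end{theorem}

\begin{proof}
Use \eqref{eq:Vmoment} with $\beta=\beta_*$. Since $\beta_*>1$ and $b>e^{\rho(\beta_*)}$, identity \eqref{eq:scale} bounds its last term by $CM^2e^{-(\kappa+c)d}$ for some $c>0$.

Under $P_0$ both $\Delta_P$ and $g_P$ vanish. By Markov's inequality, the critical value for $V$ is at most $C\alpha^{-1}e^{-(\kappa+c)d}$. By Proposition~\ref{prop:signal}, this bound and the last term of \eqref{eq:Vmoment} are $o(\Delta_P^2)$ uniformly over the class. For the remaining term, \eqref{eq:g} gives
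\[
  \frac{\|g_P\|_{L^2(P)}^2}{n\Delta_P^4}
  \le M\exp\bigl\{\bigl(\kappa-\rho(\beta_*)-\log(36/25)+o(1)\bigr)d\bigr\},
\]
which tends to zero by \eqref{eq:slack} at $\beta_*$. Thus $V/\Delta_P^2\to1$ in probability, uniformly, and $V$ exceeds the critical value with probability tending to one.
\end{proof}

\subsection{An almost empty half-cube below the threshold}

\begin{theorem}[Lower bound]\label{thm:lower}
There are laws $Q_d$ on $[0,1]^d$, with densities at most $2$ and $Q_d(x_1\le1/2)\to0$, such that for every $1<b<b_*$,
\[
  \max_{1\le n\le b^d}\ \sup_t\
  \bigl|\Prob_{Q_d}(n\bar\omega_d^2\le t)-\Prob_{P_0}(n\bar\omega_d^2\le t)\bigr|\longrightarrow0 .
\]
\end{theorem}

\begin{proof}
It suffices to fix $b<b_*$ and an arbitrarily small $\eta>0$, and to construct laws that work for this $b$ and satisfy $Q_d(x_1\le1/2)\le\eta$. A diagonal choice along $b\uparrow b_*$ and $\eta\downarrow0$ then gives a single sequence.

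Choose $\beta_1\in(1,\beta_*)$ with $\rho(\beta_1)\ge\log b$. By \eqref{eq:slack}, for all sufficiently small $\eta$,
\begin{equation}\label{eq:eta}
  \gamma(\beta)<\kappa-3\eta,\qquad
  2\gamma(\beta)<\kappa-3\eta+\rho(\beta)+\log(36/25)
  \qquad(1\le\beta\le\beta_1).
\end{equation}

\emph{Construction.} Write $d'=d-1$, $x=(x_1,x')$ and $K'=k^{\otimes d'}$. By Theorem~\ref{thm:kappa}, there is $w_0$ on $[0,1]^{d'}$ with $|w_0|\le1$, $\int w_0\ge1-\eta$ and $\|w_0\|_K^2\le e^{-(\kappa+o(1))d}$. Let $u=h_1-2/3$ and $U(x')=\sum_ju(x_j')$, and set
\[
  w=w_0\,e^{-\eta U^2/d'}.
\]
Since $\int u=0$ and $|u|\le1$, we have $\int|w-w_0|\le\eta$, so $\int w\ge1-2\eta$.

Because $u(0)=u(1)$ and $|u'|\le1$, multiplication by $e^{i\tau u}$ has norm at most $1+|\tau|$ on $H_1$, and hence on its dual. For a standard normal $\zeta$, we have $e^{-\eta U^2/d'}=\E\exp(i\zeta\sqrt{2\eta/d'}\,U)$. Therefore
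\[
  \|w\|_K\le\|w_0\|_K\,\E e^{|\zeta|\sqrt{2\eta d'}}\le2e^{\eta d}\|w_0\|_K .
\]
Let $Q=Q_d$ have density
\[
  1+\sgn(x_1-\tfrac12)\,w(x').
\]
This density lies in $[0,2]$ and gives mass $\frac12(1-\int w)\le\eta$ to $\{x_1\le1/2\}$. For large $d$,
\begin{equation}\label{eq:DeltaQ}
  \Delta_Q^2\le\|w\|_K^2\le e^{-(\kappa-3\eta)d}.
\end{equation}

\emph{Coupling.} Draw $X\sim P_0$ and mark it with probability $|w(X')|$. If it is unmarked, put $Y=X$. If it is marked, obtain $Y$ by reflecting the first coordinate about $1/2$, when necessary, so that this coordinate minus $1/2$ has the sign of $w(X')$. Then $Y\sim Q$ and $h(Y)=h(X)$.

Take independent copies $Z_i=(X_i,Y_i)$, and let $V_X$ and $V_Y$ be the statistics of the two samples. By \eqref{eq:V},
\[
  V_Y-V_X=\frac1{n^2}\sum_{i\ne j}G(Z_i,Z_j),\qquad G(Z_i,Z_j)=K(Y_i,Y_j)-K(X_i,X_j).
\]
Using $h(Y)=h(X)$, we find $G_1(Z)=g_Q(Y)$ and $\E G=\Delta_Q^2$.

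We claim that for each $\beta\in(0,2]$ there is $c>0$ with
\begin{equation}\label{eq:gain}
  \|G\|_\beta=O(e^{-cd})\,\|K\|_{L^\beta(P_0\otimes P_0)} .
\end{equation}
Indeed, $G$ vanishes unless one of its two points is marked, and $|G|\le K'$. Also $-\eta U^2/d'\le-\theta U+\theta^2d'/(4\eta)$ for every $\theta>0$. Hence
\[
  \E|G|^\beta\le2\,\E\bigl[K'(X_1',X_2')^\beta\,|w(X_1')|\bigr]
  \le2\Bigl(e^{\theta^2/(4\eta)}\iint k(s,t)^\beta e^{-\theta u(s)}\,ds\,dt\Bigr)^{d'} .
\]
Both $u(s)$ and
\[
  \int_0^1k(s,t)^\beta\,dt=\frac{2-s^{\beta+1}-(1-s)^{\beta+1}}{\beta+1}
\]
are strictly decreasing in $|s-1/2|$. Their covariance $\iint k(s,t)^\beta u(s)\,ds\,dt$ is therefore positive. For small $\theta$, the expression in parentheses is strictly less than $\E k^\beta$. This proves \eqref{eq:gain}.

\emph{Comparison of the laws.} For every $\tau>0$, the distance between the two distribution functions is at most
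\begin{equation}\label{eq:kol}
  \Prob(|V_Y-V_X|>\tau)+\sup_t\Prob(|V_X-t|\le\tau).
\end{equation}
By passing to subsequences, it suffices to treat sample sizes with $d^{-1}\log n\to\rho(\beta)$ for some $\beta\in[0,\beta_1]$.

If $0<\beta\le1$, then Lemma~\ref{lem:moment}(i), \eqref{eq:gain} and \eqref{eq:scale} give
\begin{equation}\label{eq:diff}
  V_Y-V_X=o_{\Prob}\bigl(e^{-(\gamma(\beta)+\delta)d}\bigr)\qquad\text{for all small }\delta>0 .
\end{equation}
If $1<\beta\le\beta_1$, then Lemma~\ref{lem:moment}(ii) and \eqref{eq:g} give
\[
  \E|V_Y-V_X|\le\Delta_Q^2+2\Delta_Q\bigl(2(25/36)^d/n\bigr)^{1/2}+Cn^{2/\beta-2}\|G\|_\beta .
\]
The first two terms are exponentially smaller than $e^{-\gamma(\beta)d}$ by \eqref{eq:eta} and \eqref{eq:DeltaQ}. So is the third, by \eqref{eq:gain} and \eqref{eq:scale}. Thus \eqref{eq:diff} holds again. In both cases take $\tau=e^{-(\gamma(\beta)+\delta)d}$. Then \eqref{eq:kol} tends to zero by Lemma~\ref{lem:anti}.

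Finally let $\beta=0$, so that $n=e^{o(d)}$, and take $\tau=e^{-0.43d}$. By Lemma~\ref{lem:moment}(i) with exponent $1/2$, the first term of \eqref{eq:V} is $O_{\Prob}(n^2(16/25)^d)=o_{\Prob}(\tau)$ for both samples. Both statistics therefore equal $(2/3)^d-2n^{-1}\sum_ih(X_i)+o_{\Prob}(\tau)$.

Condition on the whole $X$-sample except the first coordinate $s_1$ of $X_1$. Then $2n^{-1}\sum_ih(X_i)$ is an affine function of $h_1(s_1)$. By \eqref{eq:h} and the law of large numbers, its slope is at least $e^{-0.42d}$ with probability tending to one. Since $h_1(s_1)$ has a fixed continuous law, \eqref{eq:kol} again tends to zero.
\end{proof}

\subsection{The required sample size}

\begin{corollary}[Sharp exponential rate]\label{cor:complexity}
Fix $0<\eps<1/2$, $M\ge2$ and $\alpha<p_1<1$. The least $n$ such that $\Pow_{n,d}(P)\ge p_1$ for all $P\in\mathcal A_d(\eps,M)$ is $b_*^{d+o(d)}$.
\end{corollary}

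\begin{proof}
The half-cube $\{x_1\le1/2\}$ is a corner set, so $Q_d\in\mathcal A_d(\eps,M)$ for large $d$. By Theorem~\ref{thm:lower}, $\Pow_{n,d}(Q_d)\le\alpha+o(1)$ uniformly over $n\le b^d$ when $b<b_*$. Theorem~\ref{thm:upper} gives the other direction.
\end{proof}

The full average is compared in \cite{Man} with the average over the $2^{d-1}$ corners of even parity. On the present scale the two tests are equivalent.

\begin{corollary}[Even-parity corners]\label{cor:even}
Theorems~\ref{thm:upper} and~\ref{thm:lower} and Corollary~\ref{cor:complexity} hold, with the same $b_*$, for the even-parity average.
\end{corollary}

\begin{proof}
The two one-coordinate kernels differ by $1-s-t$. Hence $2^d$ times the even-parity average equals
\[
  \|P_n-P_0\|_K^2+\iint\prod_j(1-x_j-z_j)\,(P_n-P_0)(dx)\,(P_n-P_0)(dz).
\]
Since $\int|1-2s|\,ds=1/2$ and $\iint|1-s-t|\,ds\,dt=1/3$, the last term has mean absolute value at most $M2^{-d}+(M+1)^23^{-d}$ under any density bounded by $M$. In the two proofs, the signal $\Delta_P^2$ and the windows $\tau$ can all be taken larger than $e^{-0.6d}$. The extra term is negligible on that scale.
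\end{proof}

\subsection{Bias against product Beta alternatives}\label{sec:beta}

The laws $Q_d$ come from an extremal problem. Exponential sample sizes are also needed within the product Beta family. Let $B_{a,d}=\mathrm{Beta}(a,a)^{\otimes d}$ and
\[
  b_0=e^{\rho(1)}=(3/2)^{1/2}e^{-1/6}.
\]

\begin{theorem}[Power zero and power one]\label{thm:beta}
For every $b>1$ with $b\ne b_0$, there is $a_0>1$ such that the following holds for each fixed $a\in(1,a_0)$.
\begin{enumerate}
\item[(i)] If $b<b_0$, then $\Pow_{n,d}(B_{a,d})\to0$ uniformly over $1\le n\le b^d$.
\item[(ii)] If $b>b_0$, then $\Pow_{n,d}(B_{a,d})\to1$ uniformly over $n\ge b^d$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Part (i).} Let the $X_i$ be uniform, and obtain $Y_i$ by applying the Beta quantile function to each coordinate. Put
\[
  \bar h=\frac1n\sum_ih(X_i),\qquad S=\frac1{n^2}\sum_{i\ne j}K(Y_i,Y_j).
\]
All estimates below are uniform in $n\le b^d$. We first show that $S=o_{\Prob}(\bar h)$ when $a$ is close to one.

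Suppose $n\le e^{0.013d}$. The arithmetic--geometric mean inequality and \eqref{eq:h} give $\bar h\ge e^{-0.413d}$ with probability tending to one. At $a=1$, Lemma~\ref{lem:moment}(i) gives $\|S\|_{1/2}\le n^2(16/25)^d\le e^{-0.42d}$.

Suppose instead $e^{0.013d}<n\le b^d$. Since $\E h^2/(\E h)^2=(81/80)^d=o(n)$, we have $\bar h=(2/3)^d(1+o_{\Prob}(1))$. Choose $\beta<1$ with $\rho(\beta)=\log b$. At $a=1$, Lemma~\ref{lem:moment}(i) and \eqref{eq:scale} give $\|S\|_\beta\le e^{-\gamma(\beta)d}$, and $e^{-\gamma(\beta)}<2/3$.

In both cases the comparison of exponential rates is strict, and the relevant moment of $k$ is continuous in $a$. So $S=o_{\Prob}(\bar h)$ for all $a$ in some interval $(1,a_0)$.

Fix such an $a$. The Beta distribution function is symmetric and strictly convex on $[0,1/2]$, so its inverse moves almost every point strictly toward $1/2$. Thus $h(Y_i)/h(X_i)$ is a product of $d$ iid copies of a variable $R>1$. Choose $\theta>0$ with $\E R^{-\theta}\le e^{-2}$, and let $c=1/\theta$. Markov's inequality gives $\Prob(h(Y_i)<e^{cd}h(X_i))\le e^{-d}$. By a union bound and \eqref{eq:V}, with probability tending to one,
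\[
  V_X-(2/3)^d\ge-2\bar h,\qquad V_Y-(2/3)^d\le-e^{cd}\bar h .
\]

Changing the $j$th coordinate of all $n$ points changes $\log\bar h$ by at most $\log(3/2)$. The Efron--Stein inequality gives $\Var(\log\bar h)\le d$. Let $\mu=\E\log\bar h$. It follows that the critical value for $V$ is eventually at least $(2/3)^d-e^{\mu+cd/3}$. On the other hand, $V_Y\le(2/3)^d-e^{\mu+2cd/3}$ with probability tending to one. The power tends to zero.

\emph{Part (ii).} Choose $\beta\in(1,2]$ with $\rho(\beta)\le\log b$, and let $P=B_{a,d}$. In \eqref{eq:Vmoment}, use $\|g_P\|_{L^2(P)}\le\|g_P+h\|_{L^2(P)}+\|h\|_{L^2(P)}$ and $n\ge b^d$. The functions $g_P+h$, $h$ and $K$ are tensor powers. Each resulting term is therefore a constant times the $d$th power of a continuous function of $a$.

At $a=1$, each base is at most $\max\{(9/(20b))^{1/2},e^{-\gamma(\beta)}\}<2/3$. Hence $V=\Delta_P^2+o_{\Prob}((2/3)^d)$ for all $a$ in some interval $[1,a_0)$. The case $a=1$ shows that the critical value for $V$ is $o((2/3)^d)$. For $a>1$, pair $P-P_0$ with $h$, which has $\|h\|_H=(2/3)^{d/2}$. This gives
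\[
  (3/2)^{d/2}\Delta_P\ge\Bigl(\frac32\int h_1\,dB_{a,1}\Bigr)^d-1\longrightarrow\infty .
\]
The power tends to one.
\end{proof}

\section{Discussion}\label{sec:discussion}

\subsection{Summary of established results}

Theorem~\ref{thm:kappa} and Proposition~\ref{prop:signal} identify $e^{-\kappa d}$ as the weakest signal produced by a separated alternative with bounded density. Lemmas~\ref{lem:moment} and~\ref{lem:anti} identify $e^{-\gamma(\beta)d}$ as the null fluctuation at sample size $e^{\rho(\beta)d}$, for $1\le\beta\le2$. Both statements hold up to subexponential factors. The two scales meet at $n=b_*^d$.

Using second moments in \eqref{eq:Vmoment} would give the sufficient base $e^\kappa/\sqrt2$. This is strictly larger than $b_*$, because $\beta_*<2$ and $\gamma-\rho$ decreases strictly to $\frac12\log2$ at $\beta=2$.

\subsection{Relationship to the literature}

The closest earlier work is that of Cl\'ement, Kirk, Owen and Rusch \cite{CKOR}. They identify \eqref{eq:stat} with a weighted form of Hickernell's symmetric discrepancy \cite{Hic} and show that it avoids Matou\v{s}ek's repeated-point pathology \cite{Mat}. They also give degenerate designs whose discrepancy is below the root-mean-square value for random points until $n$ is about $1.223^d$. Their use of an empty half-cube as a criterion of failure is the model for Theorem~\ref{thm:lower}. Their base is not comparable with $b_*$, since their points are placed jointly and deterministically. Here the points are iid from a bounded density, the whole null distribution is reproduced, and there is a matching converse.

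Ramdas, Reddi, P\'oczos, Singh and Wasserman \cite{RRPSW} demonstrate declining power of kernel and distance tests and relate it to the choice of bandwidth. We know of no earlier matching exponential bounds on the sample size for the test \eqref{eq:stat}.

Several tools are borrowed. Combining fractional moments with a truncated second moment is standard for Derrida's random energy model \cite{Der}; see \cite{BBM} for sums of independent random exponentials. The reduction to cell counts in Lemma~\ref{lem:amp} is the method of types. The upper bound on $\kappa$ uses the typical-subspace argument of quantum source coding \cite{Sch}.

\subsection{Limitations and future work}

\begin{enumerate}
\item \textbf{The value of the threshold.} The constant $\kappa$ is defined by a limit and bounded numerically. A closed form, and explicit densities attaining the threshold, remain to be found.
\item \textbf{Unbounded densities.} The lower bound applies to any larger class of alternatives. The upper bound uses a fixed bound on the density, and the threshold without that bound may be larger.
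\item \textbf{The Beta family.} Theorem~\ref{thm:beta} concerns the upper-tailed test and shapes slightly above one.  It makes no claim about the shapes $1/2$ and $2$ simulated in \cite{Man}.
\item \textbf{Moderate dimension.} The results are asymptotic in $d$ and do not identify subexponential factors.
\end{enumerate}

\section{Conclusion}

The consistency of the origin-invariant CvM test can be made uniform in the dimension only with exponentially many observations. For densities bounded by a fixed $M\ge2$ at a fixed Kolmogorov distance $\eps\in(0,1/2)$ from uniformity, the required number is $b_*^{d+o(d)}$, whereas a supremum test needs $O(d)$. At any smaller exponential rate, the statistic can fail to register that half of the cube is almost empty.

\appendix

\section{Numerical bounds on the separation exponent}\label{app:bounds}

This appendix completes the proof of Theorem~\ref{thm:kappa}.

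\begin{lemma}[Lower bound]
$\kappa>0.417$.
\end{lemma}

\begin{proof}
Let $\varphi(s)=1+\frac32(s-\frac12)^2$ and $\ell=\int\log\varphi$. Let $w$ be the indicator of $\{\varphi^{\otimes d}\ge e^{\ell d}\}$. The central limit theorem gives $\int w\to1/2$. Since $0\le w\le e^{-\ell d}\varphi^{\otimes d}$ and $K\ge0$, we have $\kappa\ge2\ell-\log\langle\varphi,T\varphi\rangle$. By \eqref{eq:Ty},
\[
  \langle\varphi,T\varphi\rangle=\frac23+\frac3{20}+\frac1{112}=\frac{1387}{1680}<e^{-0.1916}.
\]
The first four terms of the alternating series
\[
  \ell=\sum_{j\ge1}\frac{(-1)^{j+1}(3/8)^j}{j(2j+1)}
\]
give $\ell>0.1128$. Hence $\kappa>0.4172$.
\end{proof}

\begin{lemma}[Upper bound]
$\kappa<0.437$.
\end{lemma}

\begin{proof}
Let $(e_j)$ be an orthonormal eigenbasis of $T$, with eigenvalues $\lambda_j>0$. Let $\Lambda$ take the value $\lambda_j$ with probability $\langle1,e_j\rangle^2$. By \eqref{eq:h},
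\[
  \E\Lambda^{-1}=\|1\|_H^2=2,\qquad \E\Lambda=\tfrac23,\qquad \E\Lambda^2=\tfrac9{20}.
\]
Fix $\kappa'>-\E\log\Lambda$. Let $F$ be the $L^2$ projection of $1$ onto the eigenspaces of $T^{\otimes d}$ with eigenvalue at least $e^{-\kappa'd}$. Then $\|F\|_H^2\le e^{\kappa'd}$, and $\|1-F\|_2\to0$ by the law of large numbers. For large $d$, every $w$ admissible for $m_d(1/2)$ has $\frac14\le\int wF\le\|w\|_K\|F\|_H$. Thus $\kappa\le-\E\log\Lambda$.

We bound this expectation by Gaussian quadrature. The polynomial $\varpi(\lambda)=\lambda^2-\frac7{10}\lambda+\frac1{60}$ satisfies $\E\varpi(\Lambda)=\E[\varpi(\Lambda)/\Lambda]=0$. Its roots are
\[
  \lambda_\pm=\tfrac7{20}\pm\sqrt{\tfrac{127}{1200}},\qquad
  \lambda_+=0.675320\ldots,\quad\lambda_-=0.024679\ldots .
\]
Let $\Lambda'$ take these two values and have mean $2/3$, so that $\Prob(\Lambda'=\lambda_-)=0.013300\ldots$. The two identities for $\varpi$ show that $\Lambda$ and $\Lambda'$ have the same moments of orders $-1,0,1,2$.

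Let $p$ be the cubic that agrees with $f(\lambda)=-\lambda\log\lambda$ to first order at $\lambda_\pm$. Since $f^{(4)}<0$, the Hermite remainder formula gives $p\ge f$ on $(0,\infty)$. Therefore
\[
  -\E\log\Lambda\le\E\frac{p(\Lambda)}{\Lambda}=\E\frac{p(\Lambda')}{\Lambda'}=-\E\log\Lambda'=0.43658\ldots<0.437 .\qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem{vBE} B.~von Bahr and C.-G. Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. \emph{Ann. Math. Statist.} 36 (1965), 299--303.

\bibitem{BBM} G.~Ben Arous, L.~V. Bogachev and S.~A. Molchanov. Limit theorems for sums of random exponentials. \emph{Probab. Theory Related Fields} 132 (2005), 579--612.

\bibitem{CKOR} F.~Cl\'ement, N.~Kirk, A.~B. Owen and T.~K. Rusch. On the optimization of discrepancy measures. arXiv:2508.04926, 2025.

\bibitem{Der} B.~Derrida. Random-energy model: an exactly solvable model of disordered systems. \emph{Phys. Rev. B} 24 (1981), 2613--2626.

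\bibitem{Hic} F.~J. Hickernell. A generalized discrepancy and quadrature error bound. \emph{Math. Comp.} 67 (1998), 299--322.

\bibitem{Man} M.~Mandap. Weak convergence and Gaussian limits for a general-dimensional origin-invariant Cram\'er--von Mises statistic. arXiv:2605.19164, 2026.

\bibitem{Mat} J.~Matou\v{s}ek. On the $L_2$-discrepancy for anchored boxes. \emph{J. Complexity} 14 (1998), 527--556.

\bibitem{MNV} R.~Meka, O.~Nguyen and V.~Vu. Anti-concentration for polynomials of independent random variables. \emph{Theory Comput.} 12 (2016), article 11.

\bibitem{RRPSW} A.~Ramdas, S.~J. Reddi, B.~P\'oczos, A.~Singh and L.~Wasserman. On the decreasing power of kernel and distance based nonparametric hypothesis tests in high dimensions. \emph{Proc. AAAI}, 2015. arXiv:1406.2083.

\bibitem{Sch} B.~Schumacher. Quantum coding. \emph{Phys. Rev. A} 51 (1995), 2738--2747.

\bibitem{vdVW} A.~W. van der Vaart and J.~A. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.

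\bibitem{Zim} D.~L. Zimmerman. A bivariate Cram\'er--von Mises type of test for spatial randomness. \emph{Appl. Statist.} 42 (1993), 43--54.

\end{thebibliography}

\end{document}
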